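# Your Graph May Not Be Regular Even If Its Hitting Times Are Symmetric

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph has symmetric hitting times if, for all vertices $u$ and $v$, simple random walk takes the same expected time from $u$ to $v$ as from $v$ to $u$. In 2012, Georgakopoulos asked whether such a graph must be regular. We show that it need not be, with an explicit simple graph that can be verified by hand. The construction parallels an observation from the theory of relative positional encodings: the action of a matrix on constant vectors depends only on its row sums, and an entrywise Toeplitz mask gives control over the rest. We then give sufficient conditions for a prescribed gap between the degrees and show that they can always be met. For every $R\ge1$ there are an integer $d$ and infinitely many graphs with symmetric hitting times whose degrees are exactly $d$ and $d+R$. Conversely, a gap of $R$ forces the second eigenvalue of the walk to exceed $R/(R+1)$. In particular, symmetric hitting times do imply regularity when that eigenvalue is at most $1/2$.

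## 1 Introduction

The hitting time $H(u,v)$ is a basic measure of the position of one vertex relative to another. It is usually not symmetric. Symmetry holds for vertex-transitive graphs and, more generally, for walk-regular graphs [1, 7, 8], all of which are regular. If the two hitting times agree *in distribution* for every pair, the first step of the walk already shows that the graph is regular. Georgakopoulos [7, Problem 2.1] asked whether equality of the expectations is enough, and suspected that it is not. We know of no earlier irregular example.

We settle this question. We first exhibit a simple graph with symmetric hitting times whose degrees are $2591$ and $2592$. We then show that the two degrees can differ by any prescribed amount, in infinite families of bounded degree. The main difficulty is that a simple graph has no continuous parameters, while symmetry is a system of exact equations.

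Our construction has a parallel in the work of Luo et al. [12] on Transformers. They observed that a right stochastic attention matrix preserves constant sequences, whatever positional information its entries carry. They recovered this information by multiplying the matrix entrywise by a Toeplitz mask. Analogues of both ideas appear here block by block. Each vertex of a base graph is replaced by a fiber, and each block of the adjacency matrix is multiplied by a mask that depends only on relative position within the fibers. Vectors that are constant on fibers see only the row sums of the masks. We can therefore keep this part of the Laplacian perfectly symmetric, and choose the masks to cancel the effect of unequal degrees exactly.

Section 2 introduces the tools. Section 3 gives the explicit counterexample, and Section 4 treats arbitrary degree gaps. Section 5 bounds the gap and answers the density question of [7]. Sections 6 and 7 discuss earlier work and what remains open.

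## 2 Preliminary

Let $G=(V,E)$ be a finite connected simple graph with degrees $d_v$. Write $P$ for its transition matrix, $\pi_v=d_v/(2|E|)$ for its stationary distribution, $L$ for its Laplacian and $L^+$ for the pseudoinverse of $L$. For a probability vector $\nu$, put
$$h^G_\nu(v)=(e_v-\nu)^\top L^+(e_v-\nu).$$
We use the same notation for weighted graphs, and abbreviate $h=h^G_\pi$. The following criterion is known in several equivalent forms.

**Theorem 1** ([3, 8, 14]). *The graph $G$ has symmetric hitting times if and only if $h$ is constant.*

Indeed, conditioning on the first step gives $LH(\cdot,v)=2|E|(\pi-e_v)$. Hence $H(u,v)=2|E|(e_u-e_v)^\top L^+(\pi-e_v)$, and $H(u,v)-H(v,u)=2|E|(h(v)-h(u))$.

**Masked graphs.** Let $B$ be a finite set and $X$ an abelian group of order $M$. For $x,y\in B$ choose a *mask* $S_{xy}\subseteq X$, with $S_{xy}=S_{yx}=-S_{xy}$ and $0\notin S_{xx}$. The *masked graph* $G$ has vertex set $B\times X$, and $(x,s)$ is adjacent to $(y,t)$ when $s-t\in S_{xy}$. It is simple, and $(x,s)$ has degree $d_x=\sum_y|S_{xy}|$.

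Its *quotient* $Q$ is the weighted graph on $B$ with weights $M|S_{xy}|$ for $x\ne y$. For a character $\psi$ of $X$, define the real symmetric matrix
$$(L_\psi)_{xy}=d_x\mathbb 1_{x=y}-\sum_{s\in S_{xy}}\psi(s).$$

**Lemma 2.** *Suppose that $Q$ is connected and $L_\psi$ is invertible for every $\psi\ne1$. Then $G$ is connected. If $\nu$ is a probability vector on $B$ and $\tilde\nu(x,s)=\nu(x)/M$, then*
$$h^G_{\tilde\nu}(x,s)=h^Q_\nu(x)+g(x),\qquad g(x)=\frac1M\sum_{\psi\ne1}(L_\psi^{-1})_{xx}.$$

*Proof.* We have $L(a\otimes\psi)=(L_\psi a)\otimes\psi$, and $ML_1$ is the Laplacian of $Q$. Thus $\ker L$ is one-dimensional. Now use the orthogonal decomposition
$$e_{(x,s)}-\tilde\nu=\frac1M(e_x-\nu)\otimes1+\frac1M\sum_{\psi\ne1}\overline{\psi(s)}\,e_x\otimes\psi$$
and the identity $\|\psi\|^2=M$. ∎

**Symmetric quotients.** The diagonal masks change the degrees without changing $Q$. They affect the first term of Lemma 2 only through $\nu$.

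**Lemma 3.** *Let $Q$ be a connected vertex-transitive weighted graph, split into equal halves $B_+$ and $B_-$. Suppose that every vertex sends the same weight to the other half, and let $c$ be the total weight between the halves. Let $\nu$ be constant on each half, with $\nu(B_+)-\nu(B_-)=\eta$. Then*
$$h^Q_\nu(x)-h^Q_\nu(y)=-\eta/c\qquad(x\in B_+,\ y\in B_-).$$

*Proof.* Let $\chi=\pm1$ on $B_\pm$. Then $\nu=(\mathbf 1+\eta\chi)/|B|$ and $L\chi=4c\chi/|B|$, so $L^+\nu=\eta\chi/(4c)$. The diagonal of $L^+$ is constant by transitivity. Hence $h^Q_\nu$ equals $-2L^+\nu$ plus a constant. ∎

**Twisted cycles.** Let $C_\ell^+$ be the adjacency matrix of the $\ell$-cycle. Let $C_\ell^-$ be the Toeplitz matrix obtained by negating its two corner entries. Put $U_0=0$, $U_1=1$ and $U_{i+1}=zU_i-U_{i-1}$. When $(zI-A)^{-1}$ has constant diagonal, denote that constant by $\Phi(A)$.

**Lemma 4.** *For $z>2$ and $\ell\ge3$,*
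$$\Phi(C_\ell^+)-\Phi(C_\ell^-)=\frac4{(z^2-4)U_\ell},\qquad \Phi(C_\ell^+)-\Phi(C_{2\ell}^+)=\frac2{(z^2-4)U_\ell}.$$

*Proof.* Write $z=\rho+\rho^{-1}$ with $0<\rho<1$. The resolvent of the infinite path has entries $\rho^{|i-j|}/\sqrt{z^2-4}$. Summing over translates by $\ell$, with alternating signs for $C_\ell^-$, gives
$$\Phi(C_\ell^\pm)=\frac{1\pm\rho^\ell}{(1\mp\rho^\ell)\sqrt{z^2-4}}.$$
The average of these two values is $\Phi(C_{2\ell}^+)$. Both claims follow from $U_\ell=(\rho^{-\ell}-\rho^\ell)/\sqrt{z^2-4}$. ∎

## 3 Graphs with Symmetric Hitting Times Are Not Always Regular

We now apply these lemmas to one explicit choice of masks.

**Theorem 5.** *There is a connected simple graph with symmetric hitting times in which half of the vertices have degree $2592$ and the other half have degree $2591$.*

*Proof.* Let $\kappa=9\cdot157\cdot1295$, and take
$$B=\mathbb Z_{2\kappa}\times\mathbb Z_{11}\times\mathbb Z_6,\qquad X=\mathbb Z_2\times\mathbb Z_2\times\mathbb Z_{18}.$$
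Let $B_+$ and $B_-$ consist of the points with even and odd first coordinate, respectively. For $k=1,2$, put $\psi_k(s)=(-1)^{s_k}$ and $X_k^\pm=\{s:\psi_k(s)=\pm1\}$. Each set $X_k^\pm$ has $36$ elements. Over it, $\psi_k$ sums to $\pm36$ and every other nontrivial character sums to zero.

The nonempty masks are the following.

- **Clusters.** Between $(i,a,b)$ and $(i,a',b')$, use $X_1^\sigma$, where $\sigma=(-1)^i$ if $a\ne a'$ and $\sigma=-(-1)^i$ if $a=a'$. This includes the diagonal masks, from which we delete $0$ when $i$ is odd.
- **Ring.** Between $x$ and $x+(1,0,0)$, use $X$.
- **Hexagons.** The element $(2\kappa/3,0,1)$ has order six and preserves both halves, so it partitions each half into hexagons. Use $X_2^-$ on one edge of each hexagon in $B_-$, and $X_2^+$ on all other hexagon edges.

The degree is $66\cdot36+2\cdot72+2\cdot36=2592$ over $B_+$, and one less over $B_-$. The quotient is a connected weighted Cayley graph of $B$. Only ring edges join the two halves. Lemma 3 therefore applies to the stationary distribution, with
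$$\eta=\frac1{5183},\qquad c=132\kappa\cdot72^2.$$

We next compute $g$, taking $z=72$. Deleting $0$ from a diagonal mask does not change any $L_\psi$. For $\psi\notin\{1,\psi_1,\psi_2\}$ we have $L_\psi=2592I$.

On the cluster with first coordinate $i$,
$$L_{\psi_1}=36\big(72I-(-1)^i(J_{11}-2I)\otimes J_6\big),$$
where $J_k$ is the $k\times k$ all-one matrix. The nonzero eigenvalues of $(J_{11}-2I)\otimes J_6$ are $54$, once, and $-12$, ten times. So each block is invertible, and its inverse has constant diagonal by symmetry. This constant is the same for even and odd $i$, because
$$\frac1{72-54}+\frac{10}{72+12}=\frac{11}{63}=\frac1{72+54}+\frac{10}{72-12}.\tag{1}$$

Finally, $L_{\psi_2}=36(72I-C_6^\pm)$ on each hexagon of $B_\pm$. Here $z^2-4=4\cdot1295$ and $U_6=z(z^2-1)(z^2-3)=72\cdot5183\cdot5181$. By Lemma 4, for $x\in B_+$ and $y\in B_-$,
$$g(x)-g(y)=\frac1{72\cdot36}\cdot\frac4{(z^2-4)U_6}=\frac1{5183\cdot72^2\cdot(36\cdot1295\cdot5181)}.$$
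Since $5181=33\cdot157$, we have $36\cdot1295\cdot5181=132\kappa$. Thus $g(x)-g(y)=\eta/c$. By Lemmas 2 and 3, the graph is connected and $h$ is constant. Theorem 1 finishes the proof. ∎

**Discussions.** The proof makes two separate corrections. A larger degree tends to lower $g$. The cluster masks offset this by creating a bottleneck around the vertices of larger degree, and Eq. (1) says that the offset is exact. The small term $\eta/c$ remains because $\pi$ is not uniform, and twisting the hexagons removes it. Neither correction changes the quotient, so the two can be designed independently. This is why a graph with $17{,}390{,}751{,}840$ vertices can be checked in a page.

## 4 Making the Degree Gap Arbitrarily Large

We first reduce the construction of a prescribed gap to two arithmetic conditions, one for each correction above. We then show that both can be satisfied.

### 4.1 A Sufficient Condition for a Prescribed Gap

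A *clique factor of degree $t$* is a spanning subgraph whose components are copies of $K_{t+1}$. We write $|\Gamma|$ for the number of vertices of a graph $\Gamma$.

**Theorem 6.** *Let $R\ge1$ and $m=R+1$, and let $n$ be a positive multiple of $2m$. Let $\Gamma$ be a connected vertex-transitive graph whose edges are partitioned into clique factors with degrees $t_i$ and signs $\sigma_i\in\{\pm1\}$. Put*
$$z=n+2m\Big(4+\sum_it_i\Big),\qquad f(t)=\frac{t(t-1)}{z-t}.$$
*Let $q\ge z$ be prime and let $\ell\ge4$ be even. Assume the following.*

- ***Balance condition.***
$$f(n-1)+\sum_i\sigma_if(t_i)=Rz+\frac{R(z^2-1)}{(q-1)(z-m)}.$$
- ***Divisibility condition.*** *With $T=16mn|\Gamma|(q-1)(2qz-m-1)$, the number $\kappa=R(z^2-4)U_\ell/T$ is an integer multiple of $\ell$.*

*Then there is a connected simple graph on $4\kappa n|\Gamma|q^2$ vertices with symmetric hitting times, in which half of the vertices have degree $qz-1$ and the other half have degree $qz-m$.*

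The proof is in Appendix A. The fibers are planes over $\mathbb F_q$ and the masks are lines. Each nontrivial character sees exactly one line, so the contributions of different lines add up without interacting.

### 4.2 Graphs with Any Degree Gap

**Proposition 7.** *For every $R\ge1$, one can choose $n$, $q$, $\Gamma$ and its signed clique factors so that the balance condition holds and the divisibility condition holds for infinitely many even $\ell$.*

The proof is in Appendix B. Changing $\ell$ changes the number of vertices but not the degrees. We therefore obtain our main result.

**Theorem 8.** *For every $R\ge1$ there are an integer $d$ and infinitely many connected simple graphs with symmetric hitting times in which half of the vertices have degree $d$ and the other half have degree $d+R$.*

## 5 More Analyses

This section addresses two further questions.

- **Question 1:** What limits the degree gap of a graph with symmetric hitting times?
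- **Question 2:** In such a graph, the mean effective resistance $R_\pi=\sum_w\pi_w\,r(v,w)$ does not depend on $v$. Are its possible values dense in $(0,\infty)$? This is the second part of [7, Problem 2.2].

### 5.1 Expansion Limits the Gap

**Theorem 9.** *Let $G$ have symmetric hitting times, maximum degree $\Delta$ and minimum degree $\delta$. Let $\lambda_2$ be the second largest eigenvalue of $P$. If $\lambda_2\le1/2$, then $G$ is regular. Otherwise $\Delta-\delta<\lambda_2/(1-\lambda_2)$.*

*Proof.* Let $\varphi_k$ be orthonormal eigenvectors of the normalized adjacency matrix, with eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$. Then
$$d_vh(v)=\sum_{k\ge2}\frac{\varphi_k(v)^2}{1-\lambda_k},\qquad\sum_{k\ge2}\varphi_k(v)^2\lambda_k^i=(P^i)_{vv}-\pi_v.$$
Using $1/(1-\lambda)=1+\lambda+\lambda^2/(1-\lambda)$ and $P_{vv}=0$, we get
$$h(v)+\frac1{|E|}=\frac{1+\tau_v}{d_v},\qquad\tau_v=\sum_{k\ge2}\frac{\varphi_k(v)^2\lambda_k^2}{1-\lambda_k}.$$
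Take $v$ of degree $\Delta$ and $u$ of degree $\delta$. Since $h$ is constant, $\Delta-\delta=\delta\tau_v-\Delta\tau_u$.

Put $s=1-\delta\Delta/(2|E|)$, which lies in $(0,1)$. Every diagonal entry of $P^2$ lies in $[1/\Delta,1/\delta]$, so $\delta\tau_v\le s/(1-\lambda_2)$. Write $p=(P^2)_{uu}$. The Cauchy–Schwarz inequality gives
$$(p-\pi_u)^2\le\tau_u\big(p-(P^3)_{uu}\big)\le\tau_up.$$
The function $(p-\pi_u)^2/p$ increases for $p\ge\pi_u$, and $p\ge1/\Delta>\pi_u$. Hence $\Delta\tau_u\ge s^2$, and
$$\Delta-\delta\le\frac s{1-\lambda_2}-s^2.$$
If $\lambda_2\le1/2$, the right side is at most $2s-s^2<1$. Otherwise it is strictly increasing for $s\in[0,1]$, and so is less than its value at $s=1$. ∎

Theorem 8 shows that the bound cannot be replaced by a constant.

### 5.2 Mean Resistances Are Dense

Question 2 has a short positive answer. Replace each vertex of a $k$-cycle by $M$ independent twins. The result is vertex-transitive, so it has symmetric hitting times and $R_\pi=2h$. Lemma 2 gives
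$$R_\pi=\frac{k^2-1}{6kM^2}+\frac{M-1}{M^2}.$$
For any $a>0$, take $k=\lfloor6aM^2\rfloor$ and let $M\to\infty$. Then $R_\pi\to a$.

## 6 Related Work

**Hitting times and resistance.** Tetali [14] expressed hitting times through effective resistances. Coppersmith, Tetali and Winkler [3] showed that their asymmetry induces an ordering of the vertices. Georgakopoulos and Wagner [8] characterized symmetry by the constancy of the degree-weighted row sums of the resistance matrix. A recent index of hitting time asymmetry appears in [13].

The closest result to ours is due to Khan and Haidar [10]. Answering a question of Zhou, Wang and Bu [16], they used bi-Cayley graphs and blow-ups to construct irregular graphs whose *unweighted* resistance row sums are constant. That property says that $h^G_\nu$ is constant for uniform $\nu$. If $h^G_\pi$ were also constant, then $L^+(\pi-\nu)$ would be constant, forcing $\pi=\nu$. So none of their examples has symmetric hitting times. They also bound the degree gap in their setting, and the resolvent expansion in Theorem 9 is similar to one that they use.

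**Masks and lifts.** The focus on what row sums determine was suggested by Luo et al. [12], who also use a mask but do not consider random walks. The character decomposition in Lemma 2 is standard for abelian covers and signed lifts [2, 9]. Attaching parallel classes of an affine plane to the edges of a base graph goes back to the constructions of strongly regular graphs by Wallis [15] and Fon-Der-Flaass [6]. The sieve in Appendix B is a standard argument in the style of Estermann [5].

## 7 Conclusion

Symmetric hitting times do not force a simple graph to be regular, and they allow any gap between its degrees. They do force regularity when the second eigenvalue of the walk is at most $1/2$. Our examples are large and have two degrees whose ratio is close to one. We leave open the order of the smallest example, whether $\Delta/\delta$ can be arbitrarily large, and exactly which rational numbers occur as $R_\pi$.

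## References

[1] D. Aldous. Hitting times for random walks on vertex-transitive graphs. *Math. Proc. Cambridge Philos. Soc.* 106, 1989.

[2] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.

[3] D. Coppersmith, P. Tetali and P. Winkler. Collisions among random walks on a graph. *SIAM J. Discrete Math.* 6, 1993.

[4] H. Davenport. *Multiplicative Number Theory*, third edition. Springer, 2000.

[5] T. Estermann. Einige Sätze über quadratfreie Zahlen. *Math. Ann.* 105, 1931.

[6] D. G. Fon-Der-Flaass. New prolific constructions of strongly regular graphs. *Adv. Geom.* 2, 2002.

[7] A. Georgakopoulos. On walk-regular graphs and graphs with symmetric hitting times. arXiv:1211.5689, 2012.

[8] A. Georgakopoulos and S. Wagner. Hitting times, cover cost, and the Wiener index of a tree. *J. Graph Theory* 84, 2017.

[9] C. D. Godsil and A. D. Hensel. Distance regular covers of the complete graph. *J. Combin. Theory Ser. B* 56, 1992.

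[10] M. ul Islam Khan and G. Haidar. Resistance-regular graphs need not be regular. arXiv:2611.21670, 2026.

[11] É. Lucas. Théorie des fonctions numériques simplement périodiques. *Amer. J. Math.* 1, 1878.

[12] S. Luo, S. Li, S. Zheng, T.-Y. Liu, L. Wang and D. He. Your Transformer may not be as powerful as you expect. *NeurIPS*, 2022.

[13] S. Tamura, J. L. Palacios and A. Petojević. The hitting time asymmetry index of graphs. arXiv:2612.03860, 2026.

[14] P. Tetali. Random walks and the effective resistance of networks. *J. Theoret. Probab.* 4, 1991.

[15] W. D. Wallis. Construction of strongly regular graphs using affine designs. *Bull. Austral. Math. Soc.* 4, 1971.

[16] J. Zhou, Z. Wang and C. Bu. On the resistance matrix of a graph. *Electron. J. Combin.* 23, 2016.

## A Proof of Theorem 6

We build a base graph $W$, partition its edges into classes, and give each class its own mask.

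### A.1 The base graph

Let $Z$ be the circulant graph on $\mathbb Z_{2\kappa}$ with *ring* steps $\pm1$ and *chord* steps $\pm2\kappa/\ell$. Since $\ell\mid\kappa$, the chords preserve parity and form cycles of length $\ell$.

Define a graph $W_0$ on the triples $(\omega,a,b)$, where $\omega$ is a vertex of the Cartesian product $Z\,\square\,\Gamma$, $a\in[n/m]$ and $b\in[2]$. Two triples are adjacent in either of two cases:

- they differ only in $a$ (a *cluster* edge);
- they have the same $a$ and adjacent first coordinates, with no restriction on $b$.

This graph is connected and vertex-transitive. Split it into a positive and a negative half according to whether the coordinate in $Z$ is even or odd.

To obtain $W$, replace each vertex by $m$ twins and each edge by $K_{m,m}$. Join the twins to one another in the positive half only. Call the resulting halves $B_+$ and $B_-$. Their degrees are $z-1$ and $z-m$, and the number of edges between them is $c=8\kappa mn|\Gamma|$.

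The graph $W$ is a masked graph with fiber $\mathbb Z_m$. For each nontrivial character, $L_\psi$ is diagonal, with entry $z$ on the positive half and $z-m$ on the negative half. Let $\nu$ be constant on each of $B_\pm$, with $\nu(B_+)-\nu(B_-)=\eta$. For $x\in B_+$ and $y\in B_-$, Lemmas 2 and 3 give
$$h^W_\nu(x)-h^W_\nu(y)=-\frac\eta c+\frac Rm\Big(\frac1z-\frac1{z-m}\Big)=-\frac\eta c-\frac R{z(z-m)}.\tag{2}$$

### A.2 Partitioning the edges

Add one formal loop at every vertex of $B_+$ and $m$ formal loops at every vertex of $B_-$. Counting each loop once, every vertex now has degree $z$.

Recall that regular bipartite graphs and complete graphs of even order split into perfect matchings. We form the following classes. Ring classes span $W$, and every other class spans one half.

1. **Loops.** These form one class on $B_+$ and $m$ classes on $B_-$.
2. **Ring edges.** These form a regular bipartite graph, which we split into perfect matchings.
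3. **Chords.** These form disjoint $\ell$-cycles with each vertex blown up to $2m$ vertices. In each component, select $2m$ disjoint $\ell$-cycles on $B_+$, or $m$ disjoint $2\ell$-cycles on $B_-$. The selected edges form one class on each half. Since $\ell$ is even, the rest is regular and bipartite, and we split it into matchings.
4. **Cluster and twin edges.** On $B_+$ these form a clique factor of degree $n-1$, which is one class. On $B_-$ they form blow-ups of $K_{n/m}$. Since $n/m$ is even, we can split these into matchings.
5. **Edges over the $i$-th clique factor of $\Gamma$.** These form complete multipartite graphs with $t_i+1$ parts of size $2m$.
   - On the half with sign $\sigma_i$, label each part by $[2m]$. The edges between equal labels form one class, a clique factor of degree $t_i$. A decomposition of $K_{2m}$ into matchings splits the rest into regular bipartite graphs, and hence into matchings.
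   - On the other half, split everything into matchings. This is possible because each component is the $m$-fold blow-up of $K_{2t_i+2}$ minus a perfect matching.

Each half meets at most $z$ classes, and $X=\mathbb F_q^2$ has $q+1>z$ lines through the origin. Assign a line to each class so that classes meeting the same half receive distinct lines.

For an edge $xy$, let $S_{xy}$ be the line of its class. Let $S_{xx}$ be the union of the lines of the loops at $x$, with $0$ removed. The resulting masked graph $G$ has degree $qz-1$ over $B_+$ and $qz-m$ over $B_-$. Its quotient is $W$ with all weights equal to $q^3$. Its stationary distribution has $\eta=R/(2qz-m-1)$.

### A.3 Finishing the proof of Theorem 6

For a line $\Lambda$, let $A_\Lambda$ be the adjacency matrix of the edges and loops assigned to it, where a loop contributes $1$ to the diagonal. Every nontrivial character is trivial on exactly one line $\Lambda$ and sums to zero on all the others. For that character, $L_\psi=q(zI-A_\Lambda)$, which is invertible because every class has degree less than $z$. Each line corresponds to $q-1$ characters. By Lemma 2, $G$ is connected and
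$$q^3g(x)=(q-1)\sum_\Lambda\big((zI-A_\Lambda)^{-1}\big)_{xx}.$$

An unused line contributes $1/z$, and a loop class contributes $1/(z-1)$. A clique factor of degree $t$ contributes
$$\frac1{t+1}\Big(\frac1{z-t}+\frac t{z+1}\Big)=\frac1z+\frac{t+f(t)}{z(z^2-1)}.$$
This includes matchings, for which $f(1)=0$. The contribution of a loop class has the same form, with $t=1$ and with $f(t)$ replaced by $z$.

On either half, the degrees of the classes other than the cycle class sum to $z-2$. Write $\Sigma$ for the left side of the balance condition. For $x\in B_+$ and $y\in B_-$, Lemma 4 gives
$$q^3\big(g(x)-g(y)\big)=\frac{(q-1)(\Sigma-Rz)}{z(z^2-1)}+\frac{2(q-1)}{(z^2-4)U_\ell}.$$
The first term equals $R/(z(z-m))$ by the balance condition. The second equals $\eta/c$ by the definition of $\kappa$. Together they cancel Eq. (2). Since $q^3h=h^W_\nu+q^3g$, the function $h$ is constant, and Theorem 1 applies. ∎

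## B Proof of Proposition 7

We make all parameters affine functions of $z$, so that the balance condition becomes an identity. We then choose $z$ so that the square factors of $T$ are under control. Throughout, $v_p$ denotes the $p$-adic valuation.

### B.1 Balancing with cliques

Let $\xi_*\in(0,1)$ satisfy $\xi_*+1/\xi_*=m+1$. For a large prime $r$, choose an integer $w\equiv-r\pmod{2m}$ with $1\le w-\xi_*r\le2m+1$. Put
$$\xi=w/r,\qquad\varepsilon=m+1-\xi-1/\xi.$$
Then $\varepsilon>0$, $\varepsilon=\Theta(1/r)$ and $v_r(\varepsilon)=-1$.

Let $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(1,-1,-1,1)$, and define
$$s(C)=\sum_{a=0}^3\frac{\sigma_a}{C+a}=\frac{2(2C+3)}{C(C+1)(C+2)(C+3)}.$$
Take the least positive integer $C$ with $(C+3)s(C)<\varepsilon$, and put $\xi_a=(C+a)s(C)/\varepsilon$. Since $(C+3)s(C)\sim4/C^2$, we have $C=\Theta(\sqrt r)$. The $\xi_a$ are distinct numbers in $(0,1)$ that tend to $1$ as $r\to\infty$. For large $r$ we have $2C+3<r$, and so $v_r(\xi_a)=1$. By construction,
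$$\sum_a\sigma_a=\sum_a\sigma_a\xi_a=0,\qquad\sum_a\sigma_a/\xi_a=\varepsilon.\tag{3}$$

Fix such a prime $r>m+7$, large enough that
$$\varepsilon<1-\xi,\qquad\sum_a(1-\xi_a)<\frac\xi{2m},\qquad\frac1{1-\xi_a}>\frac{1+\xi}{1-\xi}\quad(0\le a\le3).$$
For large integers $K$ and $j$, to be chosen below, put $\beta=1/\xi-m+R/(Km)$. Since $1/\xi-m=1-\xi-\varepsilon$, we have $0<\beta<2$. Define
$$q=K(z-1)+1,\qquad n=z+1-\xi(z-1),\qquad t_a=(1-\xi_a)z,$$
$$N_1=\frac{(m+1)z}{Km^2},\qquad N_2=\frac{\beta(z-j)}{j(j-1)},\qquad N_3=\frac{z-n}{2m}-4-\sum_at_a-mN_1-jN_2.$$
For large $K$ and $j$, all of these have positive slope in $z$. We use the following clique factors.

| Degree | Number of factors | Sign |
|---|---|---|
| $t_a$, for $0\le a\le3$ | $1$ each | $\sigma_a$ |
| $m$ | $N_1$ | $+1$ |
| $j$ | $N_2$ | $-1$ |
| $1$ | $N_3$ | $+1$ |

The choice of $N_3$ makes $z$ agree with its definition in Theorem 6. From $f(t)=z(z-1)/(z-t)-(z+t-1)$ and Eq. (3), we get
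$$f(n-1)=(R-\varepsilon)z+1-\xi,\qquad\sum_a\sigma_af(t_a)=\varepsilon z-\varepsilon.$$
Also $N_1f(m)=R(m+1)z/(Km(z-m))$, $N_2f(j)=\beta$ and $f(1)=0$. The signed total is
$$Rz+\frac R{Km}\Big(\frac{(m+1)z}{z-m}-1\Big)=Rz+\frac{R(z+1)}{K(z-m)}.$$
Since $q-1=K(z-1)$, this is the balance condition.

### B.2 Making the parameters integers

Define the polynomials
$$D(z)=2qz-m-1,\qquad F(z)=192\,m(m+1)K\,n\,D(z)\prod_{a=0}^3(t_a+1).$$
The rational numbers $F(0)/K$ and $F(1)/K$ are nonzero and do not depend on $K$.

Choose a large $K$ not divisible by $r$. Require it to be divisible by $2,3,5,7$ and by every prime other than $r$ in the numerator or denominator of one of $m$, $\xi$, $\xi_a$, $F(0)/K$ and $F(1)/K$.

The polynomial $(z-1)F(z)$ has degree eight and simple roots. Indeed, the five linear factors of $F$ have distinct roots below $-1$. For $4K>m+3$, the quadratic $D$ has one root in $(-1,0)$ and one root above $1$.

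Next choose an exponent $e$ so that $K^e$ is a multiple of $2Km^2$ and of the denominators of all the $\xi_a$. By $p$-adic continuity, we may enlarge $e$ so that
$$K^e\mid z\quad\Longrightarrow\quad v_p(F(z))=v_p(F(0))\le v_p(z)\quad\text{for all primes }p\mid K.\tag{4}$$
Choose a large $j$ with $j\equiv0\pmod{K^e}$ and $j\equiv1\pmod{r^2(K-1)}$. Let $b$ be the denominator of $\beta$; all its prime factors divide $K$. Restrict $z$ to the progression
$$z\equiv j\pmod{bj(j-1)},\qquad z\equiv0\pmod{j+1}.\tag{5}$$
The two moduli are coprime, because $j$ is a multiple of the even number $K$. Call their product $\mu$.

On this progression, $K^e\mid z$ and $r^2\mid z-1$. Hence $n$, $t_a$, $N_1$ and $N_2$ are integers. Moreover,
$$rn=r(z+1)-w(z-1)\equiv r+w\equiv0\pmod{2m}.$$
So $2m\mid n$, and $N_3$ is an integer as well.

We claim that every prime $p\mid\mu$ satisfies
$$p\nmid q,\qquad v_p\big((j+1)(z-1)F(z)\big)\le v_p\big(z(z-1)\big).\tag{6}$$
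There are three cases.

- If $p\mid K$, then $q\equiv1\pmod p$ and $p\nmid(j+1)(z-1)$. Apply Eq. (4).
- If $p\mid j(j+1)$ and $p\nmid K$, then $p\mid z$ and $p\nmid r(K-1)$. Hence $q\equiv1-K$ and $F(z)\equiv F(0)$ are nonzero modulo $p$. Now use $j+1\mid z$.
- If $p\mid j-1$, then $z\equiv q\equiv1\pmod p$ and $p\nmid j+1$. For $p\ne r$, we have $F(z)\equiv F(1)\not\equiv0\pmod p$. For $p=r$, the facts $r^2\mid z-1$ and $v_r(\xi_a)=1$ give $n\equiv t_a+1\equiv2$ and $D(z)\equiv-R$ modulo $r$. So again $p\nmid F(z)$.

### B.3 Removing the other square factors

We use the Siegel–Walfisz theorem [4] in the following form. For fixed $A$, each reduced residue class modulo $k\le(\log N)^A$ contains $(1+o(1))N/(\phi(k)\log N)$ primes up to $N$, uniformly in the modulus and the class.

**Lemma 10.** *Infinitely many $z$ in the progression (5) have $q$ prime and $p^2\nmid(z-1)F(z)$ for every prime $p\nmid\mu$.*

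*Proof.* A prime $p\nmid\mu$ is at least $11$. Modulo $p$, the polynomial $q\,(z-1)F(z)$ is nonzero and has degree at most nine, so some residue is not a root.

Fix a large $Y$, exceeding all prime factors of $\mu$ and of the leading coefficient and discriminant of $(z-1)F$. Pass to a subprogression on which no prime $p\le Y$ with $p\nmid\mu$ divides $q(z-1)F(z)$. By Eq. (6), $q$ now runs through a reduced residue class. So $\Theta(N/\log N)$ values $z\le N$ in the subprogression make $q$ prime.

We discard those with $p^2\mid(z-1)F(z)$ for some $p>Y$. For each such $p$, they lie in at most eight classes modulo $p^2$. We consider three ranges.

For $Y<p\le\log^2N$, the Siegel–Walfisz theorem bounds the discarded proportion by
$$\sum_{p>Y}\frac8{p(p-1)}+o(1)\le\frac8Y+o(1).$$

For $\log^2N<p\le N/\log N$, the number discarded is at most $\sum_p8(N/p^2+1)=O(N/\log^2N)$.

For $p>N/\log N$, the prime $p$ divides only one of the polynomial factors, and $p^2$ is too large to divide a linear one. Thus $D(z)=kp^2$ with $k=O(\log^2N)$. Completing the square gives
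$$a^2-2Kkp^2=\gamma,\qquad a=2Kz-K+1,\qquad\gamma=(K-1)^2+2K(m+1).$$
Two solutions $(a,p)$ and $(a',p')$ with the same $k$ and with $p<p'$ satisfy
$$(ap'-a'p)(ap'+a'p)=\gamma(p'^2-p^2).$$
The first factor on the left is a positive integer, and the second is at least $2pp'$. Hence $p'/p\ge1+1/\gamma$. Each $k$ therefore has $O(\log N)$ solutions, and only $O(\log^3N)$ values are discarded in this range.

For $Y>16$, a positive proportion of the values remains. ∎

### B.4 Divisibility of $U_\ell$

For an integer $z>2$, we use two classical laws of Lucas [11].

- **Apparition.** An odd prime $p$ divides $U_p$ if $p\mid z^2-4$. Otherwise it divides $U_{p-1}$ or $U_{p+1}$.
- **Repetition.** If a prime $p$ divides $U_a$ and $a\mid\ell$, then $v_p(U_\ell)\ge v_p(U_a)+v_p(\ell/a)$.

**Lemma 11.** *Let $T$ be a positive integer. Suppose that every prime $p$ satisfies either (i) $v_p(6T)\le v_p(U_6)$, or (ii) $p\ge5$ and $v_p(T)\le1$. Then $\ell T\mid(z^2-4)U_\ell$ whenever $\ell=N!$ and $N\ge\max(T,6)$.*

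*Proof.* Let $p\mid\ell T$, so that $p\le N$. If (i) holds and $p\mid U_6$, repetition with $a=6$ gives $v_p(U_\ell)\ge v_p(\ell T)$.

In every other case (ii) holds, and it suffices to show that $v_p((z^2-4)U_\ell)\ge v_p(\ell)+1$. If $p\mid z^2-4$, apply repetition with $a=p$. Otherwise apply it with the appropriate $a\in\{p-1,p+1\}$. Both of these numbers divide $N!$ and are coprime to $p$. ∎

### B.5 Finishing the proof of Proposition 7

Fix $z$ from Lemma 10, large enough that $N_1,N_2,N_3\ge2$. Then $q$ is a prime with $q\ge z$. It remains to construct $\Gamma$.

Given $t\ge1$ and $N\ge2$, take a prime $p>N$ with $p\equiv1\pmod{t+1}$. The maps $s\mapsto\alpha s+\alpha'$ of $\mathbb F_p$ with $\alpha^{t+1}=1$ form a group of order $(t+1)p$. Its point stabilizers have order $t+1$. Any two of them intersect trivially and generate the group. The union of $N$ stabilizers, with the identity removed, therefore defines a connected Cayley graph. Its edges split into $N$ clique factors of degree $t$.

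Apply this with $(t,N)=(m,N_1)$, $(j,N_2)$ and $(1,N_3)$. By Dirichlet's theorem, we can use distinct primes $p_1,p_2,p_3$ that do not divide $\mu(z-1)F(z)$. Let $\Gamma$ be the Cartesian product of these three graphs and the four cliques $K_{t_a+1}$. It is connected and vertex-transitive, and it has exactly the clique factors listed in B.1. So the balance condition holds.

Substituting $|\Gamma|=2(m+1)(j+1)p_1p_2p_3\prod_a(t_a+1)$ gives
$$6T=(j+1)(z-1)F(z)\,p_1p_2p_3.$$
Since $z(z-1)\mid U_6$, Eq. (6) gives condition (i) of Lemma 11 for every prime $p\mid\mu$, including $2$ and $3$. Lemma 10 gives condition (ii) for every other prime. Hence the divisibility condition holds whenever $\ell$ is a sufficiently large factorial. ∎
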